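# Quasi-Polynomially Many Samples Estimate the Lipschitz Canonical Calibration Error of Multi-Label Classifiers under Any Unknown Conditionally Increasing Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical calibration asks a multi-label classifier to be calibrated given all $K$ of its scores at once. Checking it takes exponentially many samples in the worst case, and the existing copula estimator relies on a parametric model. We show that a qualitative dependence condition is enough. Suppose the scores have a conditionally increasing copula, for example any totally positive one. The copula and margins are unknown and need not be smooth, and the labels may depend on each other in any way. We construct an estimator that uses $K^{O(L^2\varepsilon^{-2}\log K)}$ samples. It estimates the per-label $L^2$ canonical calibration error within $\varepsilon$ whenever the residual map is $L$-Lipschitz. With no assumption on the labels, it determines the distance to canonical calibration up to a square root and a small additive error. At fixed accuracy, $K^{O(\log K)}$ samples also suffice to bring such a classifier close to a calibrated one while nearly preserving its Brier loss. For small $\varepsilon$ and $L/\varepsilon$ between a constant and $K^{1/4}$, the estimation exponent is optimal up to a factor $O(\log K)$. Under the weaker condition of association, $2^{\Omega(K)}$ samples are necessary. These guarantees concern sample size: the estimator is not computationally efficient.

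## 1 INTRODUCTION

A multi-label classifier reports one probability for each of $K$ labels, and its user sees all of them together. When labels are interdependent, a probability that is reliable on its own can be misleading once the others are known. Canonical calibration rules this out by requiring that the conditional mean of the label vector, given the whole score vector, equal the score vector.

Conditioning on $K$ scores is expensive. Gopalan et al. (2024) showed, for multi-class prediction, that exponentially many samples are needed just to tell a calibrated predictor from one that is far from calibrated. Restricting attention to Lipschitz miscalibration does not help. Panda and Garain (2025) proposed to exploit the dependence structure of multi-label problems. They fit a parametric copula to the labels and scores, and they leave a nonparametric copula to future work.

Dropping the parametric model altogether would bring back the exponential bound, since copulas and margins together describe every distribution. The question is therefore whether some natural nonparametric condition on the copula removes the curse of dimensionality. We show that a classical one does.

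**Main Observation:** Reveal the scores in random order and generate each from its conditional quantile function. If the copula is conditionally increasing, every score is a monotone function of the independent inputs. The total effect of one input on all scores can then be read from its effect on the *average* score. That average is known to within $O(s^{-1/2})$ after $s$ steps, so the effects of all inputs add up to $O(\log K)$, however strong the dependence is.

Our contributions are the following, with all errors normalized per label. **1.** We give one estimator for all conditionally increasing score copulas and all margins. It uses $K^{O(L^2\varepsilon^{-2}\log K)}$ samples. It estimates the $L^p$ calibration error, $1\le p\le2$, when the residual map is $L$-Lipschitz, and it brackets the distance to calibration for arbitrary labels (Theorem 2). **2.** For the same copulas and arbitrary labels, we recalibrate to a small distance from calibration (Theorem 3). If the law of the scores is known, a randomized predictor makes the calibration error itself small (Theorem 4). **3.** We show that the dependence of the exponent on $L/\varepsilon$ is necessary in the range given in Theorem 5, and that association cannot replace our assumption (Theorem 6). Proofs are in the appendix.

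## 2 RELATED WORK

**Copula Modeling:** Conditionally increasing copulas were studied by Müller and Scarsini (2001). They include the multivariate totally positive (MTP$_2$) copulas (Karlin and Rinott, 1980), and they imply association (Esary et al., 1967). Hütter et al. (2020) obtain nonparametric rates for MTP$_2$ densities in two dimensions. Our estimator does not estimate a density. Sampling by conditional quantiles goes back to Rosenblatt (1952), and monotone samplers underlie the influence inequalities of Graham and Grimmett (2006) and Duminil-Copin et al. (2019). Revealing random coordinates to reduce correlations is due to Montanari (2008) and Raghavendra and Tan (2012).

**Calibration:** The kernel estimator of Popordanoska et al. (2022) is consistent, but it smooths locally in dimension $K$. Gopalan et al. (2024) obtain polynomial bounds for a weaker, projected notion of calibration. Without some regularity, the calibration error cannot be estimated even for $K=1$ (Lee et al., 2023). This motivates the distance to calibration (Błasiok et al., 2023a) and the post-processing gap (Błasiok et al., 2023b), both of which we use. Berta et al. (2026) also estimate calibration errors through the gain of a fitted correction.

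**Low-Degree Learning:** Learning from small total influence originates with Linial et al. (1993), and with Bshouty and Tamon (1996) for monotone functions. Bizeul and Klartag (2025) treat scalar Lipschitz regression under log-concave designs. Chandrasekaran et al. (2026) develop low-degree learning for high-temperature spin systems. We assume neither log-concavity nor mixing, and our score distributions may have exponentially many modes.

## 3 PRELIMINARIES

Let $K\ge2$. We write $h\in[0,1]^K$ for the random score vector and $y\in\{0,1\}^K$ for the labels. The data are $N$ independent copies $(h^{(i)},y^{(i)})$ of $(h,y)$. Norms are normalized per label:
$$\langle u,v\rangle=\frac1K\sum_ju_jv_j,\qquad |u|_p=\Big(\frac1K\sum_j|u_j|^p\Big)^{1/p},\qquad |u|=|u|_2 .$$
For a random vector $V$, put $\|V\|=(E|V|^2)^{1/2}$. The Brier loss is $\mathrm{Br}(h)=\|y-h\|^2$.

Let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz maps $[0,1]^K\to[-1,1]^K$. An $L$-Lipschitz map from a subset of $[0,1]^K$ to $[-1,1]^K$ extends to a member of $\mathrm{Lip}_L$, by the theorem of Kirszbraun (1934) followed by coordinatewise clipping.

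**Definition 1** (Calibration Error). *The residual map is $r(h)=E[y\mid h]-h$, and $CE_p(h)=(E|r(h)|_p^p)^{1/p}$.*

The error used by Panda and Garain (2025) is $K^{1/p}$ times this one.

**Definition 2** (Lipschitz Calibration Error). *The gain of a correction $w$ is*
$$\gamma(w)=E\big[2\langle w(h),y-h\rangle-|w(h)|^2\big]=CE_2(h)^2-\|r(h)-w(h)\|^2 .$$
*Put $\Gamma_L(h)=\sup_{w\in\mathrm{Lip}_L}\gamma(w)$ and $b_L=\inf_{w\in \mathrm{Lip}_L}\|r(h)-w(h)\|$.*

Thus $\Gamma_L=CE_2^2-b_L^2$. It equals $CE_2^2$ when $r$ is $L$-Lipschitz, and it increases to $CE_2^2$ as $L\to\infty$.

**Definition 3** (Distance to Calibration). *$dCE(h)$ is the infimum of $\|h-g\|$ over random vectors $g$, jointly distributed with $(h,y)$, such that $E[y\mid g]=g$.*

The following auxiliary fact relates these notions. For $K=1$, inequalities of this kind are due to Błasiok et al. (2023a,b). The proof is a duality argument in the style of Ball (1992).

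**Lemma 1.** *For every law of $(h,y)$, $\;dCE(h)^2\le\Gamma_1(h)\le2\,dCE(h)$.*

**Definition 4** (CI Copula). *A random vector $Z\in\mathbb R^K$ is conditionally increasing (CI) if, for all $j$ and all $S\not\ni j$, the law of $Z_j$ given $Z_S=z$ has a version that is stochastically increasing in $z$ on a Borel set of full measure. We say that $h$ has a CI copula if it has the law of $(\psi_1(Z_1),\dots,\psi_K(Z_K))$ for a CI vector $Z$ and nondecreasing maps $\psi_j:\mathbb R\to[0,1]$.*

The margins are unrestricted and may have atoms. Examples include:

- Gaussian copulas whose precision matrix has nonpositive off-diagonal entries;
- Clayton and Gumbel copulas with positive dependence (Müller and Scarsini, 2005);
- ferromagnetic Ising models on any graph, at any temperature and with any fields.

**Definition 5** (Total Influence). *Let $B$ be uniform on $\{\pm1\}^D$, and let $f$ map $\{\pm1\}^D$ to a Euclidean space. Put $\partial_if(b)=\frac12\big(f(b^{i\to1})-f(b^{i\to-1})\big)$ and $\mathbf I(f)=\sum_i\|\partial_if(B)\|^2$.*

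Write $\chi_S(b)=\prod_{i\in S}b_i$ and $f=\sum_S\hat f(S)\chi_S$. Parseval's identity gives (O'Donnell, 2014)
$$\|\partial_if\|^2=\sum_{S\ni i}|\hat f(S)|^2,\qquad \mathbf I(f)=\sum_S|S|\,|\hat f(S)|^2. \tag{1}$$

## 4 METHODOLOGY

We represent the scores as a function of independent bits with small total influence. We then use this representation to build a finite set of corrections that serves all copulas at once. The estimator never needs to recover the bits.

### 4.1 Generating the Scores from Independent Bits

Let $I_K=1+\lceil\log_2K\rceil$.

**Theorem 1.** *Suppose $h$ has a CI copula. For every integer $m\ge1$ there are a map $F:\{\pm1\}^{Km}\to[0,1]^K$ and a coupling of $h$ with a uniform string $B$ such that*
$$\|h-F(B)\|^2\le K2^{-m},\qquad \sum_iE|\partial_iF(B)|_1\le2I_K,\qquad \mathbf I(F)\le I_K .$$

### 4.2 One Set of Corrections for All Copulas

Let $\mathcal G(D,I,\delta)$ be the set of laws of vectors $h\in[0,1]^K$ that can be coupled with a uniform $B\in\{\pm1\}^D$ so that $\|h-F(B)\|\le\delta$, for some $F:\{\pm1\}^D\to[0,1]^K$ with $\mathbf I(F)\le I$.

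**Lemma 2.** *Let $L\ge1$, $\varepsilon\in(0,1)$ and $d=\lfloor72L^2I/\varepsilon^2\rfloor$. There is a finite set $\mathcal W\subset\mathrm{Lip}_L$, containing $0$ and depending only on $K,D,I,L,\varepsilon$, such that*
$$\log|\mathcal W|\le2K\min\{(D+1)^d,2^D\}\log(20L/\varepsilon)$$
*and the following holds. For every law in $\mathcal G(D,I,\varepsilon/(8L))$ and every $w\in\mathrm{Lip}_L$, some $w'\in\mathcal W$ has $\|w(h)-w'(h)\|\le\varepsilon$.*

The proof covers generators and corrections *jointly*. This is why one set works for every copula.

### 4.3 The Estimator

Let $\mathcal W(L,\varepsilon)$ be the set of Lemma 2 for $I=I_K$ and $D=K\lceil\log_2(256KL^2/\varepsilon^2)\rceil$. Define
$$\hat\gamma(w)=\frac1N\sum_{i=1}^N\Big[2\langle w(h^{(i)}),y^{(i)}-h^{(i)}\rangle-|w(h^{(i)})|^2\Big],\qquad \widehat\Gamma_L=\max_{w\in\mathcal W(L,\varepsilon)}\hat\gamma(w).$$
Let $\hat w$ be a maximizer, and put
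$$\widehat{CE}_p=\Big(\frac1N\sum_{i=1}^N|\hat w(h^{(i)})|_p^p\Big)^{1/p}.$$
The statistic $\widehat\Gamma_L$ is nonnegative. It is a Lipschitz function of the scores, hence differentiable almost everywhere. We know no efficient way to compute the maximum.

## 5 CONSISTENCY AND SAMPLE COMPLEXITY OF $\widehat\Gamma_L$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L\ge1$, $\varepsilon,\beta\in(0,1)$ and $p\in[1,2]$. Suppose $h$ has a CI copula and*
$$N\ge K^{C(L/\varepsilon)^2\log K}\log(2/\beta).$$
*Then, whatever the conditional law of $y$ given $h$, the following hold with probability at least $1-\beta$.*

1. $\Gamma_L-2b_L\varepsilon-2\varepsilon^2\le\widehat\Gamma_L\le\Gamma_L+\varepsilon^2$.
2. *If $r$ is $L$-Lipschitz, then*
$$\big|\widehat\Gamma_L^{1/2}-CE_2\big|\le2\varepsilon,\qquad \|\hat w(h)-r(h)\|\le2\varepsilon,\qquad \big|\widehat{CE}_p-CE_p\big|\le3\varepsilon .$$
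3. *If $L=1$, then $dCE^2-4\varepsilon\le\widehat\Gamma_1\le2\,dCE+\varepsilon^2$.*

Take $\varepsilon=\theta^2/6$ in part 3. Then $\widehat\Gamma_1\le\varepsilon$ for a calibrated classifier, and $\widehat\Gamma_1\ge2\varepsilon$ if $dCE\ge\theta$. So $K^{O(\theta^{-4}\log K)}$ samples solve, for every CI copula, the multi-label form of the testing problem that Gopalan et al. (2024) proved exponentially hard.

The proof uses the copula only through Theorem 1, which gives three extensions.

**Misspecification:** The theorem still holds if $h$ can be coupled with a vector $h'$ having a CI copula so that $\|h-h'\|\le\varepsilon/(16L)$.

**Negative Dependence:** Suppose $h=\varphi(h')$, where $h'\in[0,1]^K$ has a CI copula and $\varphi$ is an unknown $\Lambda$-Lipschitz map, $\Lambda\ge1$. Since $\mathbf I(\varphi\circ F)\le\Lambda^2\mathbf I(F)$, the theorem holds after replacing $L$ by $\Lambda L$ in $D$ and in the sample size, and $I$ by $\Lambda^2I_K$. With $\Lambda=1$, this allows any subset of scores to be reversed.

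**Independent Scores:** Here Theorem 1 holds with $1$ in place of $I_K$, as noted at the end of its proof. Using $I=1$, the sample size becomes $K^{O(L^2/\varepsilon^2)}\log(2/\beta)$.

## 6 TRAINABLE CALIBRATION ERROR

The same sets can be used to repair a classifier. We minimize the empirical Brier loss over post-processing maps, with a penalty on the logarithm of the Lipschitz constant.

Fix $\varepsilon\in(0,1)$ and $J=\lfloor3/\varepsilon^2\rfloor+1$. For $0\le k\le J$, let $\mathcal V_k$ consist of the members of $\mathcal W(2^k,\varepsilon^2/8)$, clipped to $[0,1]^K$. Define
$$(\hat k,\hat g)\in\arg\min_{0\le k\le J,\ g\in\mathcal V_k}\ \frac1N\sum_{i=1}^N|y^{(i)}-g(h^{(i)})|^2+\frac{\varepsilon^2}{2}k. \tag{2}$$

**Theorem 3.** *Suppose $h$ has a CI copula and $N\ge K^{C_\varepsilon\log K}\log(2/\beta)$, where $C_\varepsilon=2^{O(1/\varepsilon^2)}$. For arbitrary labels, with probability at least $1-\beta$,*
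$$dCE(\hat g(h))\le\varepsilon\qquad\text{and}\qquad\mathrm{Br}(\hat g(h))\le\mathrm{Br}(h)+\varepsilon^2 .$$

If the law of the scores is known, the bits of Theorem 1 can be sampled for each input. Adding noise to them controls the calibration error itself, with no smoothness assumption.

**Theorem 4.** *Suppose the law of $h$ is known and has a CI copula. Let $\varepsilon\in[1/K,1]$ and $\alpha\in(0,1/2]$. For arbitrary labels, $N=K^{O(\varepsilon^{-1}\log K\log(1/\alpha))}$ samples suffice to construct a randomized post-processing $g$ of $h$ such that, in expectation over the sample,*
$$CE_2(g)^2\le\alpha^2\qquad\text{and}\qquad\mathrm{Br}(g)\le\mathrm{Br}(h)+\varepsilon+\alpha^2 .$$
*Apart from sampling the bits, the running time is polynomial in $N$.*

Replacing $\alpha$ by $\alpha/\sqrt K$ controls the unnormalized error $CE_2$ of Panda and Garain (2025), and the sample size stays quasi-polynomial in $K$.

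## 7 LOWER BOUNDS

In this section an estimator is *$\varepsilon$-accurate* for a score law if, for every label law with an $L$-Lipschitz residual map, it is within $\varepsilon$ of $CE_2$ with probability at least $3/4$. It may depend on the score law.

**Theorem 5.** *Let $K\ge16$, $\varepsilon\le1/24$ and $d=\lfloor(L/(72\varepsilon))^2\rfloor$, and suppose $1\le d\le\sqrt K$. If $h$ is uniform on $\{1/4,3/4\}^K$, every $\varepsilon$-accurate estimator needs $N\ge\frac12K^{(d-2)/4}$.*

In this range, once $L/\varepsilon$ exceeds an absolute constant, the sample complexity for independent scores is therefore $K^{\Theta(L^2/\varepsilon^2)}$. For general CI copulas, the exponent is determined up to a factor $O(\log K)$.

A vector is *associated* if any two bounded increasing functions of it have nonnegative covariance. This weaker form of positive dependence does not remove the curse of dimensionality.

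**Theorem 6.** *For all large $K$ there is an associated score law for which, with $L=1$, every $\frac1{30}$-accurate estimator needs $N\ge2^{K/12}$. The same number of samples is needed to distinguish $dCE=0$ from $dCE\ge1/400$ with error probabilities at most $1/4$.*

## 8 CONCLUSION

Under a conditionally increasing copula, quasi-polynomially many samples suffice to measure the Lipschitz canonical calibration error and to recalibrate. Neither the copula nor the margins need to be known or modeled. Association alone is not enough. We leave three questions open: whether the factor $\log K$ in the exponent can be removed, whether the estimator can be made computationally efficient, and whether Theorem 4 holds when the score law is unknown.

## APPENDIX

### Proof of Lemma 1

**Upper bound.** Suppose $E[y\mid g]=g$ and $w\in\mathrm{Lip}_1$. Then $E\langle w(g),y-g\rangle=0$ and $\|y-g\|\le1/2$. Hence
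$$\gamma(w)=2E\langle w(h)-w(g),y-g\rangle+E\big[2\langle w(h),g-h\rangle-|w(h)|^2\big]\le\|h-g\|+\|h-g\|^2 .$$
Since $\|h-g\|\le1$, this is at most $2\|h-g\|$.

**Lower bound.** Moving $h$ by at most $\delta$ changes $\Gamma_1$ by at most $6\delta$ and $dCE$ by at most $\delta$. By rounding, we may therefore assume that $h$ has finite support, with masses $p_a>0$. Write $(f,f')=E\langle f(h),f'(h)\rangle$, and let $e$ be the identity map.

By extension and clipping, $\Gamma_1$ is the maximum of $2(w,r)-(w,w)$ over $\mathbb R^K$-valued maps on the support that satisfy $|w(a)-w(b)|^2\le|a-b|^2$ for all $a\ne b$. This convex program is strictly feasible at $w=0$, so it has Lagrange multipliers $c_{ab}=c_{ba}\ge0$. Define
$$(\mathcal Lf)(a)=p_a^{-1}\sum_bc_{ab}\big(f(a)-f(b)\big),\qquad\text{so that}\qquad(f,\mathcal Lf)=\sum_{\{a,b\}}c_{ab}|f(a)-f(b)|^2 .$$
Strong duality gives
$$\Gamma_1=\max_w\big[2(w,r)-(w,w)-(w,\mathcal Lw)\big]+(e,\mathcal Le)=(r,(1+\mathcal L)^{-1}r)+(e,\mathcal Le).$$

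Run the reversible Markov chain with generator $-\mathcal L$ from $h$ for time $1/2$, using fresh randomness, and call its endpoint $V$. With $T=\exp(-\mathcal L/2)$, reversibility gives $E[f(h)\mid V]=Tf(V)$. The vector $g=E[y\mid V]=Te(V)+Tr(V)$ satisfies $E[y\mid g]=g$. Since $h-Te(V)$ is orthogonal to all functions of $V$,
$$\|h-g\|^2=(e,(1-T^2)e)+(r,T^2r)\le\Gamma_1 .$$
The last step uses $1-\exp(-x)\le x$ and $\exp(-x)\le(1+x)^{-1}$ for $x\ge0$. ∎

### Proof of Theorem 1

**Step 1: a monotone sampler.** Let $Z$ and $\psi_j$ be as in Definition 4, and fix a permutation $\pi$ of $\{1,\dots,K\}$. Let $q_t(\cdot\mid z)$ be the quantile function of $Z_{\pi(t)}$ given $(Z_{\pi(1)},\dots,Z_{\pi(t-1)})=z$, in the version supplied by that definition. For independent uniform variables $U_1,\dots,U_K$, set recursively
$$Z_{\pi(t)}=q_t\big(U_t\mid Z_{\pi(1)},\dots,Z_{\pi(t-1)}\big),\qquad \Phi(U)=(\psi_j(Z_j))_{j\le K}.$$
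Then $\Phi(U)$ has the law of $h$, and we take $h=\Phi(U)$.

Let $\Omega$ be the set of $u\in(0,1)^K$ for which every conditioning value in this recursion lies in the full-measure set of Definition 4. It has Lebesgue measure one. Induction on $t$ shows that $\Phi(u)\le\Phi(u')$ coordinatewise whenever $u\le u'$ and both lie in $\Omega$.

**Step 2: choosing the order.** Let $\bar h=\frac1K\sum_jh_j$ and $\sigma_t^2=\mathrm{Var}\,E[\bar h\mid U_t]$. Fix $1\le s<K$. The variables $E[\bar h\mid U_t]-E\bar h$, for $t>s$, are projections of $\bar h$ onto mutually orthogonal subspaces. These subspaces are also orthogonal to all functions of $U_1,\dots,U_s$. Since $h_{\pi(1)},\dots,h_{\pi(s)}$ are such functions, Bessel's inequality gives
$$\sum_{t>s}\sigma_t^2\le E\Big(\bar h-\frac1s\sum_{t\le s}h_{\pi(t)}\Big)^2 .$$

The right side depends only on $\pi$ and the law of $h$. Average it over a uniformly random $\pi$. For fixed $h$, we obtain the variance of the mean of $s$ draws without replacement from numbers in $[0,1]$, which is at most $1/(4s)$. By the Cauchy–Schwarz and Jensen inequalities,
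$$E_\pi\sum_{s<t\le\min(2s,K)}\sigma_t\le\Big(s\cdot\frac1{4s}\Big)^{1/2}=\frac12 .$$
Sum over the $\lceil\log_2K\rceil$ values $s=1,2,4,\dots$ below $K$, and add $\sigma_1\le1/2$. Some permutation, which we now fix, satisfies
$$\sum_t\sigma_t\le I_K/2. \tag{3}$$

**Step 3: passing to bits.** Let $B_{t,l}$ be $+1$ or $-1$ according as the $l$-th binary digit of $U_t$ is $1$ or $0$. Put $B=(B_{t,l})_{t\le K,\,l\le m}$ and $F_m(B)=E[\Phi(U)\mid B]$.

Changing $B_{t,l}$ from $-1$ to $+1$ translates the corresponding dyadic box by $2^{-l}$ in direction $t$. By Step 1, every coordinate of $\partial_{t,l}F_m$ therefore lies in $[0,1/2]$. It follows that
$$E|\partial_{t,l}F_m|_1=E[B_{t,l}\bar h],\qquad \|\partial_{t,l}F_m\|^2\le\tfrac12E[B_{t,l}\bar h]. \tag{4}$$

Let $a_k$ be the conditional mean of $\bar h-E\bar h$ given that $U_t$ lies in the $k$-th dyadic interval of length $2^{-l}$. The same translation argument gives $a_1\le\dots\le a_{2^l}$. Hence
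$$E[B_{t,l}\bar h]=2^{-l}\sum_{k=1}^{2^{l-1}}(a_{2k}-a_{2k-1})\le2^{-l}(a_{2^l}-a_1).$$
We have $a_{2^l}-a_1\le1$. Jensen's inequality gives $2^{-l}\sum_ka_k^2\le\sigma_t^2$, so also $a_{2^l}-a_1\le\sqrt2\,2^{l/2}\sigma_t$. Thus
$$E[B_{t,l}\bar h]\le\min\{2^{-l},\ 2^{(1-l)/2}\sigma_t\}. \tag{5}$$
Since $\sum_{l\ge1}2^{(1-l)/2}<4$, equations (3)–(5) give both influence bounds for $F=F_m$.

**Step 4: the approximation error.** For $m'>m$, the difference $F_{m'}-F_m$ consists of those Fourier terms of $F_{m'}$ that involve a digit with $l>m$. By (1), (4) and (5),
$$\|F_{m'}-F_m\|^2\le\sum_t\sum_{m<l\le m'}\|\partial_{t,l}F_{m'}\|^2\le K2^{-m}.$$
As $m'\to\infty$, $F_{m'}$ converges to $\Phi(U)$ in $L^2$ by martingale convergence. This proves the theorem.

For independent scores, take $Z=h$. Then $U_t$ affects only one score, so $\sigma_t\le1/(2K)$, and (3) holds with $1$ in place of $I_K$. ∎

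### Proof of Lemma 2

Put $\tau=\varepsilon/6$. Consider all pairs $(F,w)$ with $F:\{\pm1\}^D\to[0,1]^K$, $\mathbf I(F)\le I$ and $w\in\mathrm{Lip}_L$. To each pair associate
$$\Psi=(LF,\ w\circ F):\{\pm1\}^D\to\mathbb R^K\times\mathbb R^K,$$
where $|(u,v)|^2=|u|^2+|v|^2$. Since $|\partial_i(w\circ F)|\le L|\partial_iF|$, we have $\mathbf I(\Psi)\le2L^2I$. Also $\|\Psi\|\le\sqrt2L$.

Let $P$ be the projection onto Fourier degree at most $d$. By (1),
$$\|\Psi-P\Psi\|^2\le\frac{2L^2I}{d+1}\le\tau^2 .$$
The range of $P$ has dimension at most $n=2K\min\{(D+1)^d,2^D\}$.

Choose a maximal family of pairs whose projections are more than $\tau$ apart. By a volume comparison, it has at most $(1+2\sqrt2L/\tau)^n\le(18L/\varepsilon)^n$ members. Let $\mathcal W$ consist of their second components together with $0$. It satisfies the stated size bound.

Now take a law in the class, with generator $F$, and take $w\in\mathrm{Lip}_L$. By maximality, some chosen pair $(F',w')$ has $\|P\Psi-P\Psi'\|\le\tau$, and hence $\|\Psi-\Psi'\|\le3\tau$. Because $w'$ is $L$-Lipschitz on the whole cube $[0,1]^K$,
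$$\|w\circ F-w'\circ F\|\le\|w\circ F-w'\circ F'\|+L\|F'-F\|\le3\sqrt2\,\tau .$$
Replacing $F(B)$ by $h$ adds at most $2L\cdot\varepsilon/(8L)$. The total is $(1/\sqrt2+1/4)\varepsilon<\varepsilon$. ∎

### Proof of Theorem 2

Write $\ell=L/\varepsilon$ and $\mathcal W=\mathcal W(L,\varepsilon)$. By Theorem 1 and the choice of $D$, the law of $h$ lies in $\mathcal G(D,I_K,\varepsilon/(16L))$. So Lemma 2 applies, with room for the misspecification allowed in Section 5.

If $\ell\le K$, then $D+1\le K^5$ and $d\le72\ell^2I_K$. If $\ell>K$, then $D\le12\ell^2$. In both cases, for an absolute constant $C'$,
$$\log|\mathcal W|\le K^{C'\ell^2\log K}. \tag{6}$$

The summands of $\hat\gamma(w)$ lie in $[-3,1]$, and $|w(h)|_p^p$ lies in $[0,1]$. For $C$ large enough, $N\ge8\varepsilon^{-4}\log(4|\mathcal W|/\beta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every $w\in\mathcal W$ satisfies
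$$|\hat\gamma(w)-\gamma(w)|\le\varepsilon^2,\qquad \Big|\frac1N\sum_i|w(h^{(i)})|_p^p-E|w(h)|_p^p\Big|\le\varepsilon^2. \tag{7}$$
We work on this event.

**Part 1.** Lemma 2 gives $\min_{w\in\mathcal W}\|r(h)-w(h)\|\le b_L+\varepsilon$. Therefore
$$\Gamma_L-2b_L\varepsilon-\varepsilon^2=CE_2^2-(b_L+\varepsilon)^2\le\max_{w\in\mathcal W}\gamma(w)\le\Gamma_L .$$
Combine this with (7).

**Part 2.** Here $b_L=0$, so $|\widehat\Gamma_L-CE_2^2|\le2\varepsilon^2$, which gives the first bound. By (7),
$$\gamma(\hat w)\ge\max_{w\in\mathcal W}\gamma(w)-2\varepsilon^2\ge CE_2^2-3\varepsilon^2 .$$
That is, $\|r(h)-\hat w(h)\|^2\le3\varepsilon^2$, which gives the second bound. Since $p\le2$, Minkowski's inequality puts $(E|\hat w(h)|_p^p)^{1/p}$ within $2\varepsilon$ of $CE_p$. By (7), $\widehat{CE}_p$ differs from this quantity by at most $\varepsilon^{2/p}\le\varepsilon$.

**Part 3.** This follows from part 1, Lemma 1 and $b_1\le1$. ∎

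### Proof of Theorem 3

Put $\tau=\varepsilon^2/8$ and $\lambda=\varepsilon^2/2=4\tau$. Abbreviate $\mathrm{Br}(g(h))$ to $\mathrm{Br}(g)$. Apply (6) with $\ell\le2^J/\tau$, followed by Hoeffding's inequality. With probability at least $1-\beta$, all empirical losses in (2) are within $\tau$ of their expectations.

Let $k\le J$, and let $g':[0,1]^K\to[0,1]^K$ be $2^k$-Lipschitz. Clipping cannot increase the distance to $g'$. So Lemma 2 gives $g''\in\mathcal V_k$ with $\|g''(h)-g'(h)\|\le\tau$, and hence $\mathrm{Br}(g'')\le\mathrm{Br}(g')+2\tau$. Comparing $\hat g$ with $g''$ in (2) gives
$$\mathrm{Br}(\hat g)+\lambda\hat k\le\mathrm{Br}(g')+\lambda k+4\tau. \tag{8}$$

First take $k=0$ and let $g'$ be the identity. This proves the loss bound. It also gives $\hat k\le(1+\lambda)/\lambda\le3/\varepsilon^2$, so $\hat k+1\le J$.

Next take any $w\in\mathrm{Lip}_1$, and let $g'$ be $\hat g+w\circ\hat g$ clipped to $[0,1]^K$. This map is $2^{\hat k+1}$-Lipschitz, and clipping cannot increase the Brier loss. By (8) with $k=\hat k+1$, the gain of $w$ for the predictor $\hat g(h)$ is at most
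$$\mathrm{Br}(\hat g)-\mathrm{Br}(g')\le\lambda+4\tau=\varepsilon^2 .$$
Thus $\Gamma_1(\hat g(h))\le\varepsilon^2$, and Lemma 1 completes the proof. ∎

### Proof of Theorem 4

Apply Theorem 1 with $m=\lceil\log_2(16K/\varepsilon^2)\rceil$, and put $D=Km\le K^{O(1)}$. For each training or test input, draw $B$ from its conditional law given $h$, using fresh randomness. At test time, form $\widetilde B$ by resampling each bit independently with probability $\rho=\varepsilon/(8I_K)$.

Perform the resampling one bit at a time. Each intermediate string is uniform, and bit $i$ flips with probability $\rho/2$. Hence
$$E|F(\widetilde B)-F(B)|_1\le\rho\sum_iE|\partial_iF(B)|_1\le\varepsilon/4 .$$
Also $\|h-F(B)\|\le\varepsilon/4$. For $u,v\in[0,1]^K$ we have $|y-u|^2-|y-v|^2\le2|u-v|_1$. So $g^*=E[y\mid\widetilde B]$ satisfies
$$\mathrm{Br}(g^*)\le\|y-F(\widetilde B)\|^2\le\mathrm{Br}(h)+\varepsilon. \tag{9}$$

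Let $c_S=E[y\chi_S(B)]$. Then $\sum_S|c_S|^2\le1$ and
$$g^*=\sum_S(1-\rho)^{|S|}c_S\,\chi_S(\widetilde B).$$
Define $g$ by keeping the terms with $|S|\le d=\lceil\rho^{-1}\log(2/\alpha)\rceil$, replacing each $c_S$ by its sample mean, and clipping to $[0,1]^K$. Each sample mean has mean squared error at most $1/N$. In expectation over the sample,
$$\|g-g^*\|^2\le e^{-2\rho d}+\frac{(D+1)^d}{N}\le\alpha^2\qquad\text{when }N\ge\frac{2(D+1)^d}{\alpha^2}.$$

Given the sample, $g$ is a function of $\widetilde B$. Therefore
$$CE_2(g)=\|E[g^*-g\mid g]\|\le\|g^*-g\|,\qquad \mathrm{Br}(g)=\mathrm{Br}(g^*)+\|g-g^*\|^2 .$$
Together with (9), this proves both bounds. The construction computes at most $(D+1)^d$ vector sample means, which gives the running time. ∎

### Proof of Theorem 5

Put $x=4h-2\in\{\pm1\}^K$, with $2$ subtracted in each coordinate. Let $G_1,\dots,G_K$ be independent centered Gaussian processes on $\{\pm1\}^K$ with covariance $\langle x,x'\rangle^d$. Set
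$$r_j(h)=6\varepsilon\max\{-1,\min\{1,G_j(x)\}\}.$$
Since $6\varepsilon\le1/4$, we may let the labels be conditionally independent with means $h_j+r_j(h)$. The null model is the same with $r=0$.

**The residual is Lipschitz and large.** The variance of $G_j(x)-G_j(x')$ is $2(1-\langle x,x'\rangle^d)\le d|x-x'|^2$. The Chernoff bound gives $P(\chi_K^2>9K)\le(9e^{-8})^{K/2}$. Take a union bound over at most $4^K$ pairs. With probability at least $1-e^{-K}$,
$$|G(x)-G(x')|\le3\sqrt d\,|x-x'|\quad\text{for all }x,x'.$$
On this event, $r$ has Lipschitz constant at most $72\varepsilon\sqrt d\le L$.

The ratio $CE_2^2/(6\varepsilon)^2$ is an average of $K$ independent variables in $[0,1]$. Each has mean $E\min\{\xi^2,1\}>1/2$, where $\xi$ is standard normal. By Hoeffding's inequality, $CE_2\ge3\varepsilon$ with probability at least $1-e^{-K/8}$.

For $K\ge16$, both properties hold with probability at least $0.86$. An $\varepsilon$-accurate estimator therefore forces the total variation distance between the null sample and the mixture over $G$ to be at least $\frac34\cdot0.86-\frac14>\frac14$.

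**The samples are hard to distinguish.** Condition on $x^{(1)},\dots,x^{(N)}$. Let $Q_{ik}=\langle x^{(i)},x^{(k)}\rangle^d$ and $\Delta=\sum_{i\ne k}Q_{ik}^2$. If the values $G_j(x^{(i)})$ were independent standard normals, symmetry would give the labels exactly their null law. It thus suffices to compare $K$ independent copies of $\mathcal N(0,Q)$ with $K$ independent copies of $\mathcal N(0,\mathrm{Id})$.

If $\Delta\le1/4$, the eigenvalues $\lambda_i$ of $Q-\mathrm{Id}$ lie in $[-1/2,1/2]$. The Kullback–Leibler divergence is then
$$\frac K2\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\frac{K\Delta}2 .$$
By Pinsker's inequality, the total variation distance is at most $\frac12\sqrt{K\Delta}$. This bound is trivial if $\Delta>1/4$, because $K\ge16$.

The even moments of a Rademacher sum are at most the Gaussian ones. Hence
$$E\Delta\le N^2(2d-1)!!\,K^{-d}\le N^2(d/K)^d .$$
It follows that $\frac14\le\frac12N\sqrt K\,(d/K)^{d/2}$. Since $d\le\sqrt K$, this gives $N\ge\frac12K^{(d-2)/4}$. ∎

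### Proof of Theorem 6

We adapt the birthday argument of Gopalan et al. (2024) to an associated law. For large $K$, greedy packing gives a set $\mathcal C\subset\{0,1\}^K$ of $M\ge2^{K/6}$ words, each of weight $\lfloor K/2\rfloor$, at pairwise Hamming distance at least $K/4$.

Select each word independently with probability $1/M$. Let $X$ be the coordinatewise maximum of the selected words, with $X=0$ if none is selected, and put $h_j=1/4+X_j/2$. Increasing functions of independent variables are associated (Esary et al., 1967), so $h$ is associated.

A maximum of two or more words has weight at least $\lfloor K/2\rfloor+K/8$. So every value of $X$ outside $\mathcal C$ is at Hamming distance at least $K/8$ from $\mathcal C$. Each word has probability $M^{-1}(1-1/M)^{M-1}$, which lies between $1/(eM)$ and $1/M$.

Choose independent uniform signs $s_c$ for $c\in\mathcal C$. Set $r_j=s_c/8$ for all $j$ when $X=c\in\mathcal C$, and $r=0$ otherwise. The score vectors of two words are at distance at least $1/4$. The score vector of a word is at distance at least $1/(2\sqrt8)>1/8$ from every other support point. Hence $r$ is $1$-Lipschitz.

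Draw conditionally independent labels with means $h_j+r_j$. For every choice of signs,
$$\Gamma_1=CE_2^2\ge\frac1{64e}.$$
So $CE_2>2/30$, and Lemma 1 gives $dCE\ge1/(128e)>1/400$.

In the null model, draw a fresh sign for every observation. Then $E[y\mid h]=h$. Given the scores, the null labels have the same law as the mixture over $(s_c)$ unless some word of $\mathcal C$ occurs twice. That event has probability at most $N^2/(2M)$. Either task in the theorem requires total variation distance at least $1/2$. Hence $N\ge\sqrt M\ge2^{K/12}$. ∎
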